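\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Rates for Inverse Reinforcement Learning\\ from a Gradient-based Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that is still learning reveals its reward through the way its policy changes. Ramponi, Drappo and Restelli showed how to recover a linear reward from $m$ policy-gradient updates and $n$ trajectories per policy, with an error bound that stays at order $n^{-1/2}$ however large $m$ is. We determine the minimax error in both of their settings. When policy parameters and learning rates are visible, the error floor disappears as soon as $n\ge2$, and we find the optimal dependence on the sample sizes, the dimensions and the conditioning. We then let the observer see only trajectories, while the learner takes steps of arbitrary unknown sizes $O(1/m)$ in a smooth log-concave policy class. Here the minimax error for the reward direction is of order
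\[
(nm)^{-1/2}+\min\{1/m,\ \sqrt m/n\}.
\]
One trajectory per policy is therefore enough for the parametric rate, but that rate is unattainable when $m\ll n\ll m^2$. The optimal estimator computes one eigenvector and never estimates a learning rate.
\end{abstract}

\section{Introduction}

Inverse Reinforcement Learning (IRL) looks for a reward function that accounts for an agent's behavior~\cite{ng}. Its classical form needs an agent that has already mastered the task. In Learning from a Learner (LfL), introduced by Jacq et al.~\cite{jacq}, an observer watches the agent during training and reads the reward from the changes in its policy.

Ramponi, Drappo and Restelli~\cite{logel} studied LfL for a learner that follows the policy gradient. Their algorithm, LOGEL, regresses the parameter updates on estimated Jacobians of the feature expectations. Suppose there are $d$ policy parameters, $q$ reward features, $m$ updates and $n$ trajectories per policy. Their main theorem lets the observer see the parameters and the learning rates, and bounds the error in the reward weights by
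\begin{equation}\label{eq:old}
O\left(\frac M\lambda\sqrt{\frac{dq\log(2/\delta)}{2n}}\left(\sqrt{\frac{\log dq}{m}}+\sqrt{dq}\right)\right),
\end{equation}
where $M$ bounds the Jacobian entries and $\lambda$ is a conditioning parameter. This does not tend to zero with $m$, and they attribute the floor to a bias that only better gradient estimates can remove. Their second theorem treats an observer who sees only trajectories. It gives the rate $n^{-1/2}$ for one update of a Gaussian policy with a known learning rate. Neither theorem covers the case LOGEL is designed for, with many updates, hidden parameters and hidden learning rates.

In this paper we prove matching upper and lower bounds in both settings. In the setting of~\eqref{eq:old}, the optimal relative error for $n\ge2$ and $m\ge4q$ is, up to absolute constants and truncation at one,
\[
Mq\sqrt{\frac{d}{nm\lambda}}+\frac{M^2dq}{n\lambda\sqrt m}.
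\]
For fixed $M$ and confidence, this improves~\eqref{eq:old} by a factor of order at least $\sqrt m$. For $n=1$ no estimator is uniformly consistent without further assumptions.

Our main result concerns hidden parameters and hidden learning rates. For regular policies and small steps, the optimal error has four regimes.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Batch size & $n\le m$ & $m\le n\le m^{3/2}$ & $m^{3/2}\le n\le m^2$ & $n\ge m^2$\\
\midrule
Minimax error & $(nm)^{-1/2}$ & $1/m$ & $\sqrt m/n$ & $(nm)^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
The first regime includes $n=1$, where no policy can be cloned accurately from its own data. In the second, larger batches do not help. At $n=m^{3/2}$ the best possible error is $(nm)^{-2/5}$.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:known} treats visible parameters, and Section~\ref{sec:hidden} treats trajectories alone. Section~\ref{sec:related} discusses earlier work and the ideas we take from it. Appendix~\ref{app} contains the proofs.

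\section{Preliminaries}

We consider a \textbf{Markov Decision Process} (MDP) with discount factor $\gamma$, trajectories $\tau=(s_0,a_0,\dots,s_T)$ of length $T$, and differentiable policies $\pi_\theta$, $\theta\in\Theta\subseteq\R^d$. The reward is $\omega^\top\phi(s,a)$, with known bounded features $\phi$ and unknown weights $\omega\in\R^q$, $q\ge2$. Put
\[
\Phi(\tau)=\sum_{h<T}\gamma^h\phi(s_h,a_h),\qquad
\ell_\theta(\tau)=\sum_{h<T}\log\pi_\theta(a_h|s_h).
\]
The \textbf{feature expectations} are $\psi(\theta)=\E_\theta\Phi$, and the \textbf{expected return} is $J(\theta)=\omega^\top\psi(\theta)$. Thus $\nabla J(\theta)=G(\theta)\omega$, where $G(\theta)=\nabla\psi(\theta)\in\R^{d\times q}$. The REINFORCE matrix $X_\theta(\tau)=\nabla\ell_\theta(\tau)\Phi(\tau)^\top$ has mean $G(\theta)$ under $\pi_\theta$~\cite{williams}.

We write $\norm{\cdot}$ for the Euclidean or Frobenius norm and $\norm{Y}_p=(\E\norm{Y}^p)^{1/p}$. For vectors $x,y$ we put $x\wedge y=xy^\top-yx^\top$. This matrix is zero exactly when $x$ and $y$ are linearly dependent.

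\section{Inverse Reinforcement Learning from policy updates}\label{sec:problem}

We use the model of~\cite{logel}. The \emph{learner} makes $m$ updates
\begin{equation}\label{eq:update}
\Delta_t:=\theta_{t+1}-\theta_t=\alpha_tG_t\omega,\qquad G_t=G(\theta_t),\qquad t=1,\dots,m,
\end{equation}
with deterministic learning rates $\alpha_t>0$. The \emph{observer} receives independent batches $D_1,\dots,D_{m+1}$, where $D_t$ holds $n$ independent trajectories of $\pi_{\theta_t}$. The observer knows the policy class and the features. It does not know the transition law and cannot query the environment.

\begin{remark}
Multiplying $\omega$ by a positive number and dividing every $\alpha_t$ by it leaves~\eqref{eq:update} unchanged. With hidden learning rates, only the direction of $\omega$ can be recovered. The direction determines the ranking of all policies.
\end{remark}

\section{Learning from a learner with visible parameters}\label{sec:known}

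In this section the observer also sees every $\theta_t$ and $\alpha_t$. It has an unbiased single-trajectory estimator of $G_t$, such as REINFORCE, whose norm is at most $B$. If the entries of that estimator are bounded by $M$, one can take $B=M\sqrt{dq}$. We assume
\begin{equation}\label{eq:lambda}
\frac1m\sum_{t=1}^mG_t^\top G_t\succeq\lambda I,\qquad\lambda>0.
\end{equation}

\subsection{Split gradient estimates}

Least squares multiplies each estimated Jacobian by itself, and the squared noise accumulates over the steps. The classical remedy is to use one measurement as an instrument for another~\cite{fuller,angrist}. Let $Z_t$ be the average Jacobian estimate over the first $\lfloor n/2\rfloor$ trajectories of $D_t$, and let $\widehat G_t$ be the average over the rest. Define
\begin{equation}\label{eq:split}
\widehat\omega=\Big(\sum_{t=1}^mZ_t^\top\widehat G_t\Big)^{-1}\sum_{t=1}^mZ_t^\top\Delta_t/\alpha_t .
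\end{equation}

\begin{theorem}\label{thm:known}
Let $n\ge2$, $\delta\in(0,1)$ and $\iota=\log(6/\delta)$. Assume~\eqref{eq:lambda} and
\[
\mathcal E:=5B\sqrt{\frac{q\iota}{nm\lambda}}+\frac{24B^2\iota}{n\lambda\sqrt m}\le\frac14 .
\]
With probability at least $1-\delta$, the inverse in~\eqref{eq:split} exists and $\norm{\widehat\omega-\omega}\le2\mathcal E\norm{\omega}$.
\end{theorem}

Taking traces in~\eqref{eq:lambda} gives $q\lambda\le B^2$. With $B=M\sqrt{dq}$ it follows that $\mathcal E\le29M^2dq\,\iota/(\lambda\sqrt{nm})$. For fixed $M$ and $\delta$, this has the order of the floor in~\eqref{eq:old} divided by $\sqrt m$.

\begin{remark}
In~\cite{logel}, $\lambda$ refers to the estimated Gram matrix, which we read as normalized by $1/m$, following the scaling in the proof there. We use the true matrix because noise alone can make the estimated one well conditioned. The two normalized matrices differ by at most $2B^2/\sqrt n$ in expected norm. For fixed $M$, this is small compared with $\lambda$ whenever~\eqref{eq:old} is small.
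\end{remark}

\subsection{Lower bound}

Both terms of $\mathcal E$ are necessary, and so is the second trajectory.

\begin{theorem}\label{thm:knownlow}
There is an absolute constant $c>0$ with the following property. Let $d,n\ge1$, $q\ge2$, $m\ge4q$, $0<\lambda\le cM^2d$ and $B=M\sqrt{dq}$. For every estimator there are a finite MDP, a smooth policy class and a learner satisfying~\eqref{eq:update} and~\eqref{eq:lambda}, whose observed REINFORCE matrices have entries bounded by $M$, such that with probability at least $1/6$,
\[
\norm{\widehat\omega-\omega}\ge c\norm{\omega}\min\left\{1,\ B\sqrt{\frac q{nm\lambda}}+\frac{B^2}{n\lambda\sqrt m}\right\}.
\]
If $n=1$, the minimum can be replaced by $1$.
\end{theorem}

Since $\lambda\le M^2d$ always holds, the theorem covers the whole range of $\lambda$ up to a constant.

\section{Learning from trajectories alone}\label{sec:hidden}

The observer now sees only $D_1,\dots,D_{m+1}$, and we normalize $\norm{\omega}=1$. Two difficulties arise. The cloning error for one policy can be much larger than a whole update. Also, there are $m$ unknown learning rates, which need not vary smoothly with $t$.

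\subsection{Recovering policies and Jacobians}

To \emph{clone} trajectories $\tau_1,\dots,\tau_N$ means to compute
\begin{equation}\label{eq:clone}
\widehat\theta\in\arg\max_{\theta\in\Theta}\sum_{i=1}^N\ell_\theta(\tau_i),\qquad
\widehat G=\frac1N\sum_{i=1}^NX_{\widehat\theta}(\tau_i).
\end{equation}
We build a polygon with vertices $\widehat\theta_1,\dots,\widehat\theta_K$ and attach a Jacobian $\widehat H_j$ to its $j$-th edge.

\emph{Pooled case, $n\le m^{3/2}$.} Let $K=1+\lceil(m\min\{n,m\})^{1/4}\rceil\le m+1$. Divide the $m+1$ policies into $K$ consecutive blocks whose sizes differ by at most one. Clone all trajectories of block $j$ together to get $(\widehat\theta_j,\widehat G_j)$. Put $\widehat H_j=(\widehat G_j+\widehat G_{j+1})/2$.

\emph{Split case, $n>m^{3/2}$.} Let $K=m+1$. Clone the first $\lfloor n/2\rfloor$ trajectories of $D_j$ and keep the parameter as $\widehat\theta_j$. Clone the other trajectories separately and keep their Jacobian as $\widehat H_j$.

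\subsection{Recovering reward weights without learning rates}

By~\eqref{eq:update}, the matrix $\Delta_t(G_t\omega)^\top$ is symmetric and positive semidefinite, whatever $\alpha_t$ is. So is every sum of these matrices with nonnegative weights. The antisymmetric part of such a sum is a discrete signed-area integral along the learning path. It can be estimated without knowing how fast the learner moved.

As weights we use the tent functions $w_{k,i}(x)=(1-|2^kx-i|)_+$, for integers $k,i$ with $2\le2^k\le2nm$ and $1\le i<2^k$. For $v\in\R^q$ define
\begin{align}
\widehat S_{k,i}(v)&=\sum_{j=1}^{K-1}w_{k,i}(j/K)\,(\widehat\theta_{j+1}-\widehat\theta_j)(\widehat H_jv)^\top,\label{eq:S}\\
\widehat Q(v)&=\sum_{k,i}2^{-6k}\,\norm{\widehat S_{k,i}(v)-\widehat S_{k,i}(v)^\top}^2.\label{eq:Q}
\end{align}
The function $\widehat Q$ is a quadratic form, so minimizing it on the unit sphere is a $q\times q$ eigenvalue problem.

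\begin{algorithm}[h]
\caption{Reward recovery with hidden parameters and learning rates}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Batches $D_1,\dots,D_{m+1}$
\ENSURE A unit vector $\widehat\omega\in\R^q$
\STATE Compute all $\widehat\theta_j$ and $\widehat H_j$, pooling if $n\le m^{3/2}$ and splitting otherwise
\STATE Find a unit vector $\widehat v$ that minimizes~\eqref{eq:Q}
\STATE Return $\widehat\omega=\widehat v$ if $\tr\widehat S_{1,1}(\widehat v)\ge0$, and $\widehat\omega=-\widehat v$ otherwise
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

Fix constants $L,\eta>0$. The algorithm does not use them.

\begin{assumption}[Policies]\label{as:policy}
The set $\Theta$ is compact and convex with diameter at most $L$, and $\norm{\Phi}\le L$. For every $\tau$, the map $\theta\mapsto\ell_\theta(\tau)$ is concave and three times continuously differentiable. Its derivatives of orders one to three are bounded on $\Theta$ by some $F(\tau)\ge1$. For all $\theta\in\Theta$ we have $\E_\theta F^8\le L$ and $-\E_\theta\nabla^2\ell_\theta\succeq\eta I$.
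\end{assumption}

This covers linear Gaussian and Boltzmann policies with bounded features and uniformly nondegenerate Fisher information.

\begin{assumption}[Learner]\label{as:learner}
We have $\norm{\omega}=1$ and $0<\alpha_t\le L/m$. The ball of radius $\eta$ around each $\theta_t$ lies in $\Theta$. For every unit vector $v\perp\omega$,
\begin{equation}\label{eq:ident}
\sum_{t=1}^m\alpha_t\norm{G_t\omega\wedge G_tv}^2\ge\eta .
\end{equation}
\end{assumption}

Condition~\eqref{eq:ident} is a quantitative form of identifiability. Suppose the sum vanishes for some $v$ and no gradient is zero. Then $G_tv=c_tG_t\omega$ for all $t$, and for small $s$ the weights $\omega+sv$ with rates $\alpha_t/(1+sc_t)$ produce the same policies.

The scaling $\alpha_t\le L/m$ describes the phase before convergence. Indeed, small gradient steps satisfy $\sum_t\alpha_t\norm{\nabla J(\theta_t)}^2\le2(J(\theta_{m+1})-J(\theta_1))$, so $\sum_t\alpha_t$ is bounded while the gradient stays away from zero. The assumption adds that no step is much larger than $1/m$.

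Define
\[
\epsilon_{n,m}=\frac1{\sqrt{nm}}+\min\left\{\frac1m,\frac{\sqrt m}n\right\}.
\]

\begin{theorem}\label{thm:hidden}
Under Assumptions~\ref{as:policy} and~\ref{as:learner}, for all $n,m\ge1$, the output of Algorithm~\ref{alg} satisfies
\[
\E\norm{\widehat\omega-\omega}\le C\epsilon_{n,m},
\]
where $C$ depends only on $d,q,L,\eta$.
\end{theorem}

For $m=1$, condition~\eqref{eq:ident} holds for some $\eta>0$ whenever $G_1$ has full column rank. We then recover, for the reward direction, the rate $n^{-1/2}$ of the one-step theorem of~\cite{logel}, without knowing the learning rate. For $n=1$ the rate is $m^{-1/2}$. This does not conflict with Theorem~\ref{thm:knownlow}, whose learners jump between unrelated policies.

\begin{theorem}\label{thm:hiddenlow}
There are absolute constants $L,\eta,c>0$, a one-state MDP and a policy class with $d=q=2$ satisfying Assumption~\ref{as:policy}, such that for all $n,m\ge1$,
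\[
\inf_{\widehat\omega}\ \sup\ \E\norm{\widehat\omega-\omega}\ge c\,\epsilon_{n,m}.
\]
The supremum is over the learners that satisfy Assumption~\ref{as:learner}. The bound holds even if the observer knows the transition law and $\theta_1$.
\end{theorem}

The second term of $\epsilon_{n,m}$ has a simple cause. A long step followed by a short one can end at exactly the same point as two equal steps taken for a slightly different reward. Only the intermediate policy separates the two explanations. If the order of the long and short steps is random, this evidence is of second order and is hard to detect.

\section{Related Works}\label{sec:related}

The LfL problem is due to Jacq et al.~\cite{jacq}. The gradient model, the use of cloning and the problem of hidden learning rates come from~\cite{logel}, which is the closest work and, to our knowledge, has the best previous bounds on the reward weights in this model. For experts, Pirotta and Restelli~\cite{girl} recover the reward from the vanishing of the gradient, and Ramponi et al.~\cite{sigma} model the noise in the Jacobian.

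Pooling consecutive policies before cloning was proposed by Sivakumar et al.~\cite{bundle}. They assume a known learning rate, and their theorem bounds the error of the cloned policy rather than that of the reward. Krishnamurthy and Yin~\cite{ky} and Snow and Krishnamurthy~\cite{snow} reconstruct an objective from the visible iterates and noisy gradients of a stochastic gradient method. Bandit learners are studied in~\cite{guo,petriconi}, and no-regret or Boltzmann learners in~\cite{sadek}.

Estimator~\eqref{eq:split} is a split-sample instrumental-variable estimator~\cite{angrist,fuller}, and we claim no novelty for that device. A second error term like ours is familiar from the study of many weak instruments~\cite{mikusheva}; see~\cite{wei} for a finite-sample version and~\cite{schur} for designs with few repetitions. Section~\ref{sec:known} contributes the sharp dependence on all parameters of~\eqref{eq:old}, with lower bounds realized by gradient learners in MDPs.

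Weights that vanish at the endpoints are a known route to parametric rates for differential equations~\cite{brunel,orth}, as is integral matching~\cite{dattner}. Those results use known observation times, which here would mean known learning rates. The invariance of area integrals under changes of time is classical~\cite{chen}. Barrett and Dherin~\cite{barrett} observed that finite step sizes alter the objective that gradient descent appears to follow, and this is the effect behind Theorem~\ref{thm:hiddenlow}. Our lower bounds use the methods of Le Cam and Assouad~\cite{tsybakov} and the second-moment method for mixtures~\cite{ingster}.

\section{Conclusions}

We have found the minimax error for learning a reward from a gradient-based learner in two observation models. With visible parameters, two trajectories per policy remove the bias in the bound of~\cite{logel}. With hidden parameters and learning rates, the rate is $\epsilon_{n,m}$. The second result is in expectation and is sharp in $n$ and $m$ only, since we do not optimize its dependence on the dimensions or regularity constants. Like the theorems of~\cite{logel}, ours concern a learner that uses exact gradients. We do not treat stochastic updates, or policies that are not log-concave when the parameters are hidden.

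\section*{Broader impact}

This work is theoretical. It shows that one episode per update can reveal an agent's objective, which matters for the privacy of training logs. The guarantees depend on the reward features and the learning rule being correctly specified, and both should be checked before the method is applied to people.

\begin{thebibliography}{99}
\bibitem{sadek} K. Abdel Sadek, M. Bedaywi, R. Gould and S. Russell. Learning the preferences of a learning agent. arXiv:2605.09217, 2026.
\bibitem{angrist} J. Angrist and A. Krueger. Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econ. Statist.}, 13, 1995.
\bibitem{barrett} D. Barrett and B. Dherin. Implicit gradient regularization. \emph{ICLR}, 2021.
\bibitem{brunel} N. Brunel. Parameter estimation of ODE's via nonparametric estimators. \emph{Electron. J. Statist.}, 2, 2008.
\bibitem{orth} N. Brunel, Q. Clairon and F. d'Alch\'e-Buc. Parametric estimation of ordinary differential equations with orthogonality conditions. \emph{J. Amer. Statist. Assoc.}, 109, 2014.
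\bibitem{chen} K.-T. Chen. Integration of paths: a faithful representation of paths by noncommutative formal power series. \emph{Trans. Amer. Math. Soc.}, 89, 1958.
\bibitem{dattner} I. Dattner and C. Klaassen. Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. \emph{Electron. J. Statist.}, 9, 2015.
\bibitem{fuller} W. Fuller. \emph{Measurement Error Models}. Wiley, 1987.
\bibitem{guo} W. Guo, K. Agrawal, A. Grover, V. Muthukumar and A. Pananjady. Learning from an exploring demonstrator: optimal reward estimation for bandits. \emph{AISTATS}, 2022.
\bibitem{ingster} Y. Ingster and I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.
\bibitem{jacq} A. Jacq, M. Geist, A. Paiva and O. Pietquin. Learning from a learner. \emph{ICML}, 2019.
\bibitem{ky} V. Krishnamurthy and G. Yin. Langevin dynamics for adaptive inverse reinforcement learning of stochastic gradient algorithms. \emph{JMLR}, 22, 2021.
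\bibitem{mikusheva} A. Mikusheva and L. Sun. Inference with many weak instruments. \emph{Rev. Econ. Stud.}, 89, 2022.
\bibitem{ng} A. Ng and S. Russell. Algorithms for inverse reinforcement learning. \emph{ICML}, 2000.
\bibitem{petriconi} M. Petriconi, N. Menet and C. Vernade. Learning from a bandit learner. arXiv:2610.26103, 2026.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.
\bibitem{girl} M. Pirotta and M. Restelli. Inverse reinforcement learning through policy gradient minimization. \emph{AAAI}, 2016.
\bibitem{logel} G. Ramponi, G. Drappo and M. Restelli. Inverse reinforcement learning from a gradient-based learner. \emph{NeurIPS}, 2020. arXiv:2007.07812.
\bibitem{sigma} G. Ramponi, A. Likmeta, A. M. Metelli, A. Tirinzoni and M. Restelli. Truly batch model-free inverse reinforcement learning about multiple intentions. \emph{AISTATS}, 2020.
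\bibitem{schur} F. Schur, N. Pfister, P. Ding, S. Mukherjee and J. Peters. Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254, 2026.
\bibitem{bundle} K. Sivakumar, Y. Shen, Z. Bell, S. Nivison, B. Chen and M. Zavlanos. Inverse reinforcement learning from non-stationary learning agents. arXiv:2410.14135, 2024.
\bibitem{snow} L. Snow and V. Krishnamurthy. Finite-sample bounds for adaptive inverse reinforcement learning using passive Langevin dynamics. arXiv:2304.09123, 2023.
\bibitem{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{wei} M. Wei, S. Jha and D. Page. PAC-causal learnability: from identification to finite-sample guarantees. arXiv:2507.18903, 2025.
\bibitem{williams} R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8, 1992.
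\end{thebibliography}

\appendix
\section{Proofs and derivations}\label{app}

\subsection{Preliminaries}

\begin{lemma}[{\cite[Theorem 3.5]{pinelis}}]\label{lem:pinelis}
Let $Y_i$ be independent centered elements of a Euclidean space with $\norm{Y_i}\le c_i$. With probability at least $1-2e^{-\iota}$, we have $\norm{\sum_iY_i}\le(2\iota\sum_ic_i^2)^{1/2}$.
\end{lemma}

We also use a consequence of the Marcinkiewicz--Zygmund inequality. If $Y_1,\dots,Y_N$ are independent and centered, in a fixed dimension, then $\norm{N^{-1}\sum_iY_i}_8\le CN^{-1/2}\max_i\norm{Y_i}_8$.

For the lower bounds we use the following facts~\cite[Chapter 2]{tsybakov}. We have $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$. Over independent observations, $\mathrm{KL}$ adds and $1+\chi^2$ multiplies. Every test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$. The last fact gives Le Cam's bound.

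\begin{lemma}\label{lem:lecam}
Suppose a mixture of instances with weights $\omega$ and a mixture of instances with weights $\omega'$ give observation laws with $\mathrm{TV}\le1/4$. Then every estimator has error at least $\norm{\omega-\omega'}/2$, with probability at least $3/8$, on one of these instances.
\end{lemma}

Finally, let $\Lambda_x$ be the likelihood ratio of $N$ independent $\mathrm{Bernoulli}(p+x)$ variables with respect to $\mathrm{Bernoulli}(p)$. A direct computation gives
\begin{equation}\label{eq:bern}
\E_p[\Lambda_x\Lambda_{x'}]=\Big(1+\frac{xx'}{p(1-p)}\Big)^N .
\end{equation}

\subsection{Proofs of Section~\ref{sec:known}}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Let $W=(\sum_tG_t^\top G_t)^{-1/2}$. Then $\norm{W}_{\mathrm{op}}\le(m\lambda)^{-1/2}$ and $\sum_t\norm{G_tW}^2=q$. Put
\[
U_t=Z_t-G_t,\quad E_t=\widehat G_t-G_t,\quad V_1=W\sum_tZ_t^\top E_t,\quad V_2=W\sum_tG_t^\top U_t,
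\]
and let $\kappa=B\sqrt{24\iota/n}$. Each $U_t$ and each $E_t$ is an average of at least $n/3$ independent centered matrices of norm at most $2B$.

Apply Lemma~\ref{lem:pinelis} three times, with one summand per trajectory: to the stacked matrix $(U_t)_t$, to $V_2$, and, conditionally on all $Z_t$, to $V_1$. With probability at least $1-\delta$,
\[
\Big(\sum_t\norm{U_t}^2\Big)^{1/2}\le\kappa\sqrt m,\qquad
\norm{V_2}\le\kappa\sqrt q,\qquad
\norm{V_1}\le\kappa\Big(\sum_t\norm{Z_tW}^2\Big)^{1/2}.
\]
By the first inequality, the last bound is at most $\kappa(\sqrt q+\kappa/\sqrt\lambda)$. Hence $\norm{W}_{\mathrm{op}}\norm{V_i}\le\mathcal E\le1/4$ for $i=1,2$.

Let $\widehat A=\sum_tZ_t^\top\widehat G_t$. The matrix $W\widehat AW=I+V_1W+WV_2^\top$ has an inverse of operator norm at most $2$. Since $\Delta_t/\alpha_t=G_t\omega$,
\[
\widehat\omega-\omega=-\widehat A^{-1}\sum_tZ_t^\top E_t\omega=-W(W\widehat AW)^{-1}V_1\omega,
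\]
and this has norm at most $2\mathcal E\norm{\omega}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:knownlow}]
All constants in this proof are absolute. Let $p=q-1$, and let $e_0,\dots,e_p$ be the standard basis of $\R^q$. Put $\sigma=B/3$, $y=5\sqrt\lambda$ and $h=y\sqrt p$. If $\lambda\le M^2d/8100$, then $3h\le\sigma/2$.

\emph{Step 1: the MDP.} Let $\mathcal Z=\{\pm\sigma e_0\pm\sigma e_j:1\le j\le p\}$, and let $\nu_1,\dots,\nu_{m+1}$ be laws on $\mathcal Z$, with $\nu_{m+1}$ uniform. Let $u=(1,\dots,1)/\sqrt d\in\R^d$. Let $O$ be the orthogonal $q\times q$ discrete cosine matrix, whose entries are at most $\sqrt{2/q}$ in absolute value. Fix a smooth partition of unity $\chi_1,\dots,\chi_{m+1}$ on $\R$ with $\chi_k=1$ near $k$.

Take $T=2$ and $\gamma=1/2$. In the initial state the features are zero, and the policy plays $(k,\xi)\in\{1,\dots,m+1\}\times\{\pm1\}$ with probability
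\[
\chi_k(u^\top\theta)\,\frac{1+\xi\tanh(u^\top\theta-k)}2 .
\]
The next state is $\xi z$, with $z\sim\nu_k$. Each state $z'\in\mathcal Z$ is absorbing and has features $Oz'/\gamma$, and the policy there is uniform.

At $\theta=tu$ the action has $k=t$, the sign $\xi$ is uniform, and the score is $\xi u$. So $X_\theta=u(Oz)^\top$, whose entries are at most $2\sigma\sqrt{2/(dq)}\le M$ in absolute value. A trajectory is equivalent to one draw from $\nu_t$ together with independent noise of known law.

Choose $\beta\in\R^p$ with $\norm{\beta}\le1$, and for each $t\le m$ an index $j_t\in\{1,\dots,p\}$ and a number $|g_t|\le h$. Let $\nu_t$ be the law of $z^0e_0+z^1e_{j_t}$, where $z^0,z^1\in\{\pm\sigma\}$ have means
\[
\mu_0=y-\beta_{j_t}g_t,\qquad\mu_1=g_t .
\]
Note that $|\mu_0|+|\mu_1|\le\sigma/2$. In Steps 2 and 3, $z^0$ and $z^1$ are independent. The mean $\bar z_t$ of $\nu_t$ satisfies
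\begin{equation}\label{eq:design}
\bar z_t^\top v=yv_0+g_t(v_{j_t}-\beta_{j_t}v_0).
\end{equation}
Take $\omega=O(1,\beta)$, $\theta_1=u$ and $\alpha_t=1/y$. Then $G(tu)\omega=yu$, so $\theta_t=tu$ in every instance, and the parameters and rates reveal nothing. Also $\norm{\omega}\le\sqrt2$, and~\eqref{eq:lambda} is equivalent to $m^{-1}\sum_t(\bar z_t^\top v)^2\ge\lambda\norm{v}^2$ for all $v$.

Call $m'\ge2p$ steps \emph{balanced on} $\mathcal J\subseteq\{1,\dots,p\}$ if each $j\in\mathcal J$ is used $\lfloor m'/(2p)\rfloor$ times with $g_t=h$ and equally often with $g_t=-h$, while the other steps have $g_t=0$. By~\eqref{eq:design}, the sum over such steps satisfies
\begin{equation}\label{eq:balanced}
\sum_t(\bar z_t^\top v)^2\ge m'y^2\Big(v_0^2+\frac12\sum_{j\in\mathcal J}(v_j-\beta_jv_0)^2\Big).
\end{equation}

\emph{Step 2: the first term.} Balance all $m$ steps on $\{1,\dots,p\}$. Since $\norm{v}^2\le3v_0^2+2\sum_j(v_j-\beta_jv_0)^2$, inequality~\eqref{eq:balanced} gives~\eqref{eq:lambda}. Draw $\beta$ uniformly from $\{\pm b\}^p$, where
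\[
b=\min\{p^{-1/2},\ \sigma/(7y\sqrt{nm})\}.
\]
Flipping one sign moves the means of at most $nm/p$ variables by $2bh$. By~\eqref{eq:bern}, the resulting divergence is
\[
\mathrm{KL}\le\frac{nm}p\cdot\frac{(2bh)^2}{3\sigma^2/4}\le\frac18,
\]
so $\mathrm{TV}\le1/4$. Thus coordinate $j$ of $O^\top\widehat\omega$ fails to have the sign of $\beta_j$ with probability at least $3/8$. There are at most $p$ failures, so with probability at least $1/6$ there are at least $p/4$. On that event the error is at least
\[
b\sqrt p/2\ge c\min\{1,B\sqrt{q/(nm\lambda)}\}.
\]

\emph{Step 3: the second term.} Balance the first $\lceil m/2\rceil$ steps on $\{2,\dots,p\}$. On the others, take $j_t=1$ and $g_t=\zeta_ty$, with independent uniform signs $\zeta_t$. Let $\beta=(b,0,\dots,0)$ with $0\le b\le1$. On each later step, \eqref{eq:design} gives $v_1^2\le2(\bar z_t^\top v/y)^2+8v_0^2$. There are at least $m/3$ later steps. Together with~\eqref{eq:balanced}, this gives
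\[
\norm{v}^2\le\frac{18}{my^2}\sum_{t=1}^m(\bar z_t^\top v)^2 .
\]
So~\eqref{eq:lambda} holds for every choice of signs.

Put $s=ny^2/\sigma^2$. The second term in the theorem is a constant times $1/(s\sqrt m)$. If $s>1$, it is at most a constant times the first term. Assume then that $s\le1$, and compare the mixture over $\zeta$ at $b$ with the mixture at $b=0$. Only the later batches differ, and the batches are independent under both mixtures.

In one such batch, the $n$ values of $z^1$ have the same law under both mixtures. Given them, the posterior mean of $\zeta_t$ is $\bar\zeta=\tanh(a\Sigma)$, where $a=\operatorname{artanh}(y/\sigma)\le2y/\sigma$ and $\Sigma$ is the sum of their signs. As $\E\Sigma^2\le n(1+s)$, we have $\E\bar\zeta^2\le8s$.

The likelihood ratio of the batch is $\frac{1+\bar\zeta}2\Lambda_++\frac{1-\bar\zeta}2\Lambda_-$, where $\Lambda_\pm$ is the likelihood ratio of the values of $z^0$ given $\zeta_t=\pm1$. At $b=0$ these values are independent of $\bar\zeta$. Let $x=b^2y^2/(\sigma^2-y^2)\le2b^2s/n$. By~\eqref{eq:bern},
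\begin{align*}
1+\chi^2&=\E\Big[\tfrac{1+\bar\zeta^2}2(1+x)^n+\tfrac{1-\bar\zeta^2}2(1-x)^n\Big]\\
&\le\cosh(nx)+8s\sinh(nx)\le1+Cb^2s^2 .
\end{align*}
For all batches together, $1+\chi^2\le\exp(Cmb^2s^2)$. Take $b=c\min\{1,1/(s\sqrt m)\}$ with $c$ small, and apply Lemma~\ref{lem:lecam}. The larger of the bounds from Steps 2 and 3 proves the first claim.

\emph{Step 4: one trajectory.} Keep the design of Step 3, but give $(z^0,z^1)$ the probability $\frac14(1+(\mu_0z^0+\mu_1z^1)/\sigma^2)$. This is a law with the required means, and it is affine in $(\mu_0,\mu_1)$. Its average over $\zeta_t$ therefore does not depend on $b$. For $n=1$ the mixtures at $b=0$ and $b=1$ coincide, and Lemma~\ref{lem:lecam} gives the last claim.
\end{proof}

\subsection{Proofs of Section~\ref{sec:hidden}}

Until the proof of Theorem~\ref{thm:hiddenlow}, both assumptions are in force. The constants $c,C$, and those implied by $O(\cdot)$, depend only on $d,q,L,\eta$. We write $\epsilon=\epsilon_{n,m}$. The error is always at most $2$, so we may assume that $\epsilon$ is below a small constant.

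The law of $\tau$ has density $e^{\ell_\theta(\tau)}$ with respect to a measure that does not depend on $\theta$. For $k\le3$, the $k$-th derivative of this density is bounded by $CF^ke^{\ell_\theta}$. Taylor's formula with integral remainder and Fubini's theorem give the following fact.
\begin{itemize}
\item[(T)] The function $G$, and every function $\theta\mapsto\E_\theta f$ with $\norm{f}\le CF$, is bounded, has a bounded derivative, and has first-order Taylor remainder at most $C\norm{\theta'-\theta}^2$.
\end{itemize}
The case $f=1$ also gives $\E_\theta\nabla\ell_\theta=0$.

The first lemma shows that cloning several policies together is biased only at second order.

\begin{lemma}\label{lem:clone}
Let $\tau_i\sim\pi_{\vartheta_i}$, $i=1,\dots,N$, be independent. Suppose that the $\vartheta_i$ are iterates of the learner, with mean $\bar\vartheta$ and mutual distances at most $\rho$. Then~\eqref{eq:clone} satisfies
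\[
\widehat\theta=\bar\vartheta+\xi+r,\qquad\widehat G=G(\bar\vartheta)+\xi'+r',
\]
where $\xi,\xi'$ are centered functions of the sample and
\[
\norm{\xi}_2+\norm{\xi'}_2\le CN^{-1/2},\qquad\norm{r}_2+\norm{r'}_2\le C(\rho^2+1/N).
\]
\end{lemma}

\begin{proof}
Write $P_N$ for the sample average, and put $\varsigma=\rho^2+N^{-1/2}\le C$. If $\norm{f}\le CF$, then
\begin{equation}\label{eq:avg}
\norm{\E P_Nf-\E_{\bar\vartheta}f}\le C\rho^2,\qquad\norm{P_Nf-\E P_Nf}_8\le CN^{-1/2}.
\end{equation}
The first bound follows from (T), because the linear terms sum to zero. The second is the Marcinkiewicz--Zygmund inequality.

Evaluate all derivatives at $\bar\vartheta$. Put $g=P_N\nabla\ell$, $\widehat{\mathcal I}=-P_N\nabla^2\ell$ and $\widehat\Gamma=P_N\partial_\theta X$. Their counterparts under $\E_{\bar\vartheta}$ are $0$, a matrix $\mathcal I\succeq\eta I$ and a bounded tensor $\Gamma$. By~\eqref{eq:avg}, the variable
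\[
Y=\norm{g}+\norm{\widehat{\mathcal I}-\mathcal I}+\norm{\widehat\Gamma-\Gamma}+|P_NF-\E P_NF|
\]
satisfies $\norm{Y}_8\le C\varsigma$. So for a small constant $c_0$, the event $\Omega=\{Y\le c_0\}$ fails with probability at most $C\varsigma^8$.

On $\Omega$, the third derivative of $P_N\ell_\theta$ is at most $C$ and $\widehat{\mathcal I}\succeq\eta I/2$. Hence $P_N\ell_\theta$ is $\eta/4$-strongly concave on a ball around $\bar\vartheta$ of constant radius $r_0\le\eta$. This ball lies in $\Theta$ by convexity. If $c_0<\eta r_0/8$, the function is smaller on the boundary of the ball than at its center. By concavity, $\widehat\theta$ lies inside the ball. It is then a stationary point, and $\norm{\widehat\theta-\bar\vartheta}\le4\norm{g}/\eta$. Expanding the equation $P_N\nabla\ell_{\widehat\theta}=0$ and the average $P_NX_{\widehat\theta}$ gives, on $\Omega$,
\[
\widehat\theta=\bar\vartheta+\mathcal I^{-1}g+O(Y^2),\qquad
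\widehat G=P_NX_{\bar\vartheta}+\Gamma[\mathcal I^{-1}g]+O(Y^2).
\]

Define $\xi=\mathcal I^{-1}(g-\E g)$ and $\xi'=P_NX_{\bar\vartheta}-\E P_NX_{\bar\vartheta}+\Gamma[\xi]$. Their bounds follow from~\eqref{eq:avg}. On $\Omega$ the remainders $r,r'$ are $O(Y^2+\rho^2)$. Moreover $\norm{r}_4+\norm{r'}_4\le C$, since $\Theta$ has bounded diameter and $\norm{\widehat G}\le LP_NF$. By H\"older's inequality, the complement of $\Omega$ contributes at most $C\Pr(\Omega^c)^{1/4}\le C\varsigma^2$ to their $L^2$ norms. Finally, $\varsigma^2\le C(\rho^2+1/N)$.
\end{proof}

We next define the deterministic polygon that the algorithm estimates. In the split case, put $x_j=\theta_j$, $a_j=\alpha_j$ and $H_j=G_j$.

In the pooled case, put $u_t=\sum_{s<t}\alpha_s$, and let $\theta(u)$ be the piecewise linear curve with $\theta(u_t)=\theta_t$. Let $\bar u_j$ and $\bar\theta_j$ be the means of $u_t$ and $\theta_t$ over block $j$. Put
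\[
x_j=\theta(\bar u_j),\qquad a_j=\bar u_{j+1}-\bar u_j,\qquad H_j=\tfrac12\big(G(x_j)+G(x_{j+1})\big).
\]
In this case $\epsilon=(nm)^{-1/2}+1/m$, and the choice of $K$ gives
\begin{equation}\label{eq:K}
c\epsilon\le K^{-2}\le\epsilon,\qquad K^2\le Cm,\qquad K^4\le Cnm .
\end{equation}

\begin{lemma}\label{lem:path}
In both cases the following hold.
\begin{enumerate}
\item[(i)] $0\le a_j\le C/K$, $\norm{H_j}\le C$, $\norm{x_{j+1}-x_j}\le C/K$ and $\norm{H_{j+1}-H_j}\le C/K$.
\item[(ii)] $\norm{x_{j+1}-x_j-a_jH_j\omega}\le C\epsilon/K$.
\item[(iii)] $\sum_{j<K}a_j\norm{H_j\omega\wedge H_jv}^2\ge\eta/2$ for every unit $v\perp\omega$.
\end{enumerate}
In the pooled case we also have $\norm{\bar\theta_j-x_j}\le CK^{-2}$.
\end{lemma}

\begin{proof}
In the split case the claims follow directly from~\eqref{eq:update}, (T) and Assumption~\ref{as:learner}.

In the pooled case, two consecutive blocks span an interval of $u$ of length $O(1/K)$, because $\alpha_t\le L/m$. The curve has bounded speed, so (i) holds. Away from the points $u_t$,
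\begin{equation}\label{eq:ode}
\theta'(u)=G(\theta(u))\omega+O(1/m).
\end{equation}
Therefore, for $|u-\bar u_j|\le C/K$,
\[
\theta(u)=x_j+(u-\bar u_j)G(x_j)\omega+O(K^{-2}).
\]
Averaging over the $u_t$ in block $j$ cancels the linear term and gives $\bar\theta_j=x_j+O(K^{-2})$.

By the same expansion and (T), the function $G(\theta(u))$ is within $O(K^{-2})$ of an affine function on $[\bar u_j,\bar u_{j+1}]$. The trapezoid rule is exact for affine functions, so its integral over that interval is $a_jH_j+O(K^{-3})$. Integrating~\eqref{eq:ode} and using~\eqref{eq:K} gives (ii).

The function $u\mapsto\norm{G(\theta(u))\omega\wedge G(\theta(u))v}^2$ is bounded and Lipschitz, and $u_{m+1}\le L$. The sums in (iii) and in~\eqref{eq:ident} are each within $C/K$ of its integral over $[0,u_{m+1}]$. For the sum in (iii), we use that the two omitted end intervals have length $O(1/K)$. Since $1/K\le\sqrt\epsilon$ is small, (iii) follows.
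\end{proof}

Define
\[
S_{k,i}(v)=\sum_{j<K}w_{k,i}(j/K)\,a_j(H_j\omega)(H_jv)^\top,
\]
and define $Q$ from these matrices as in~\eqref{eq:Q}. Each $S_{k,i}(\omega)$ is symmetric, so $Q(v+a\omega)=Q(v)$ for all $a\in\R$.

\begin{lemma}\label{lem:noise}
For all $k,i$, we have $\E\sup_{\norm{v}\le1}\norm{\widehat S_{k,i}(v)-S_{k,i}(v)}\le C2^k\epsilon$.
\end{lemma}

\begin{proof}
By linearity it suffices to treat a fixed basis vector $v$. Apply Lemma~\ref{lem:clone} to each cloned sample. Its size is at least $cnm/K$. We have $\rho=O(1/K)$ in the pooled case and $\rho=0$ in the split case. Together with the last claim of Lemma~\ref{lem:path}, this gives
\[
e_j:=\widehat\theta_j-x_j=\xi_j+r_j,\qquad e_j':=(\widehat H_j-H_j)v=\xi_j'+r_j',
\]
with
\[
\norm{\xi_j}_2,\ \norm{\xi_j'}_2\le C\sqrt{\frac K{nm}},\qquad\norm{r_j}_2,\ \norm{r_j'}_2\le C\beta .
\]
Here $\beta=K^{-2}$ in the pooled case, by~\eqref{eq:K}, and $\beta=1/n$ in the split case. In both cases $\beta\le\epsilon$. The $\xi_j$ are centered and independent. The $\xi_j'$ are centered, and $\xi_j'$ and $\xi_l'$ are independent when $|j-l|>1$.

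Write $w_j=w_{k,i}(j/K)$. By Lemma~\ref{lem:path}(ii), $\widehat S_{k,i}(v)-S_{k,i}(v)=A_1+A_2+A_3+O(\epsilon)$, where
\begin{align*}
A_1&=\sum_{j<K}w_j(e_{j+1}-e_j)(H_jv)^\top,\\
A_2&=\sum_{j<K}w_j(x_{j+1}-x_j)(e_j')^\top,\\
A_3&=\sum_{j<K}w_j(e_{j+1}-e_j)(e_j')^\top.
\end{align*}

Set $H_0=H_1$ and $H_K=H_{K-1}$. Since $w_0=w_K=0$, summation by parts gives
\[
A_1=\sum_{j=1}^Ke_j\big(w_{j-1}H_{j-1}v-w_jH_jv\big)^\top .
\]
Each coefficient is $O(2^k/K)$. So the $\xi_j$ contribute $O(2^k/\sqrt{nm})$ in $L^2$, and the $r_j$ contribute $O(2^k\beta)$. In $A_2$ the coefficients are $O(1/K)$, and only neighboring $\xi_j'$ are correlated. The same computation gives $\norm{A_2}_2\le C\epsilon$.

It remains to bound $A_3$. In the pooled case, \eqref{eq:K} gives $\norm{e_j}_2,\norm{e_j'}_2\le CK^{-3/2}$. By the Cauchy--Schwarz inequality, $\E\norm{A_3}\le CK^{-2}\le C\epsilon$.

In the split case, the $\xi_j'$ are independent of each other and of all the $\xi_l$. The terms $w_j(\xi_{j+1}-\xi_j)(\xi_j')^\top$ are therefore orthogonal in $L^2$. Each has $L^2$ norm $O(1/n)$, so their sum has $L^2$ norm $O(\sqrt m/n)$. The terms that contain a remainder have total expected norm $O(mn^{-3/2})$, which is $O(\sqrt m/n)$ because $n\ge m$. Finally, $\sqrt m/n\le\epsilon$ when $n>m^{3/2}$.
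\end{proof}

\begin{lemma}\label{lem:signal}
There is a constant $c_1>0$ such that $\sqrt{Q(v)}\ge c_1\norm{v}$ for all $v\perp\omega$, and $\tr S_{1,1}(\omega)\ge c_1$.
\end{lemma}

\begin{proof}
Fix a unit $v\perp\omega$ and put $f_j=H_j\omega\wedge H_jv$. By Lemma~\ref{lem:path}(i), $\norm{f_j}\le C$ and $\norm{f_j-f_l}\le C|j-l|/K$.

The tents of level $k$ sum to one on $[2^{-k},1-2^{-k}]$ and to at most one elsewhere. At most $2K2^{-k}$ of the indices $1\le j<K$ have $j/K$ outside that interval, so their $a_j$ sum to $O(2^{-k})$. For each tent whose support contains one of the points $j/K$, pick such a point $j_i/K$. On that support, $\norm{f_j}^2\le\langle f_j,f_{j_i}\rangle+C2^{-k}$. By Lemma~\ref{lem:path}(iii),
\begin{align*}
\frac\eta2&\le\sum_i\Big\langle\sum_jw_{k,i}(j/K)a_jf_j,\ f_{j_i}\Big\rangle+C2^{-k}\\
&\le C\sum_i\norm{S_{k,i}(v)-S_{k,i}(v)^\top}+C2^{-k}.
\end{align*}
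Choose a constant $k$ for which the last term is at most $\eta/4$. This level appears in $Q$, because $nm\ge\epsilon^{-2}$ is large. The Cauchy--Schwarz inequality gives $Q(v)\ge c$.

Next, $\norm{f_j}\le C\norm{H_j\omega}$, so $\sum_ja_j\norm{H_j\omega}^2\ge c$. For a large enough constant $k$, the indices with $j/K\in[2^{-k},1-2^{-k}]$ carry at least half of this sum. On them $w_{1,1}(j/K)\ge2^{1-k}$. Hence $\tr S_{1,1}(\omega)=\sum_jw_{1,1}(j/K)a_j\norm{H_j\omega}^2\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Put
\[
\mathcal R=2\sum_{k,i}2^{-3k}\sup_{\norm{v}\le1}\norm{\widehat S_{k,i}(v)-S_{k,i}(v)}.
\]
There are fewer than $2^k$ tents of level $k$, so Lemma~\ref{lem:noise} gives $\E\mathcal R\le C\epsilon\sum_k2^{-k}\le C\epsilon$. By the triangle inequality, $|\widehat Q(v)^{1/2}-Q(v)^{1/2}|\le\mathcal R$ for every unit $v$.

Let $v_\perp$ be the component of $\widehat v$ orthogonal to $\omega$. By Lemma~\ref{lem:signal}, the minimality of $\widehat v$, and $Q(\omega)=0$,
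\[
c_1\norm{v_\perp}\le Q(\widehat v)^{1/2}\le\widehat Q(\widehat v)^{1/2}+\mathcal R\le\widehat Q(\omega)^{1/2}+\mathcal R\le2\mathcal R .
\]
So some sign $s$ satisfies $\norm{s\widehat v-\omega}\le\sqrt2\norm{v_\perp}\le C\mathcal R$. For this sign, $\tr\widehat S_{1,1}(s\widehat v)\ge c_1-C'\mathcal R$.

If $C'\mathcal R<c_1$, the algorithm returns $s\widehat v$. Otherwise its error is at most $2\le2C'\mathcal R/c_1$. In both cases $\norm{\widehat\omega-\omega}\le C\mathcal R$, and taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hiddenlow}]
All constants in this proof are absolute.

\emph{Step 1: the MDP.} There is one state, $T=1$ and $\Theta=[1/4,3/4]^2$. An action consists of four independent bits $a_1,a_1',a_2,a_2'$, where $a_i$ and $a_i'$ have mean $\theta^{(i)}$, the $i$-th coordinate of $\theta$. The features are $\phi_i=a_ia_i'/2$. The log-likelihood is concave with bounded derivatives, and the Fisher information is at least $8I$. So Assumption~\ref{as:policy} holds. We have $G(\theta)=\operatorname{diag}(\theta)$, and the update is
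\[
\theta_{t+1}^{(i)}=(1+\alpha_t\omega_i)\,\theta_t^{(i)} .
\]

Let $\theta_1=(1/2,1/2)$ and $\alpha=1/(16m)$. We use unnormalized weights within $1/4$ of $(1,-1)$ in each coordinate, and rates in $[\alpha/2,3\alpha/2]$. Normalizing the weights multiplies the rates by a number between $1$ and $2$. Since $|\alpha_t\omega_i|\le1/(8m)$, all iterates lie in $[0.4,0.6]^2$. For orthonormal $v,v'$ we have $\norm{G_tv\wedge G_tv'}^2=2(\det G_t)^2\ge c$. So all these learners satisfy Assumption~\ref{as:learner} after normalization.

From now on $\omega=(1,-1)$. For any $\omega'$ in the range above, projecting on $(1,1)$ shows that
\begin{equation}\label{eq:sep}
\Big\lVert\frac{\omega'}{\norm{\omega'}}-\frac\omega{\norm{\omega}}\Big\rVert\ge\frac{|\omega_1'+\omega_2'|}3 .
\end{equation}

\emph{Step 2: the first term.} Compare $\omega$ with $\omega'=(1+b,-1)$, both with the constant rate $\alpha$. The iterates differ by $O(b)$, so $\mathrm{KL}\le Cnmb^2$ by~\eqref{eq:bern}. Take $b=c/\sqrt{nm}$ with $c$ small. Lemma~\ref{lem:lecam} and~\eqref{eq:sep} give a risk of at least a constant times $(nm)^{-1/2}$.

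\emph{Step 3: the second term.} Let $0<b\le\alpha/2$, and let $\zeta_k$ be independent uniform signs. The first learner has weights $\omega$ and rates
\[
\alpha_{2k-1}=\alpha+\zeta_kb,\qquad\alpha_{2k}=\alpha-\zeta_kb .
\]
If $m$ is odd, the last pair stops after its first step. A full pair multiplies coordinate $i$ by $(1+\alpha\omega_i)^2-b^2$, whatever $\zeta_k$ is.

The second learner has the constant rate $\alpha$ and the weights $\omega'$ defined by
\[
1+\alpha\omega_i'=\sqrt{(1+\alpha\omega_i)^2-b^2}.
\]
Then
\[
\alpha(\omega_i-\omega_i')=\frac{b^2}{2+\alpha\omega_i+\alpha\omega_i'}\in[b^2/3,\ b^2].
\]
In particular $|\omega_i-\omega_i'|\le\alpha/4$, so $\omega'$ is admissible. Also $|\omega_1'+\omega_2'|\ge2b^2/(3\alpha)\ge mb^2$.

The two learners have the same iterates at all odd times. The iterate $\theta_{2k}$ of the first learner depends only on $\zeta_k$, so the batches remain independent under the mixture over signs. Fix $k$, and let $(p_1,p_2)$ be the iterate $\theta_{2k}$ of the second learner. That of the first has coordinates $p_i+s_i+\zeta_kz_i$, where
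\[
s_i=\theta_{2k-1}^{(i)}\,\alpha(\omega_i-\omega_i'),\qquad z_i=\theta_{2k-1}^{(i)}\,b\,\omega_i .
\]
Thus $|s_i|\le b^2$ and $|z_i|\le b$. Let $\zeta,\zeta'$ be independent uniform signs. By~\eqref{eq:bern}, the divergence of the mixture from the second learner on batch $2k$ satisfies
\[
1+\chi^2=\E\prod_{i=1}^2\Big(1+\frac{(s_i+\zeta z_i)(s_i+\zeta'z_i)}{p_i(1-p_i)}\Big)^{2n}\le\E e^Y,
\]
where every base is positive and
\[
Y=2n\sum_{i=1}^2\frac{s_i^2+(\zeta+\zeta')s_iz_i+\zeta\zeta'z_i^2}{p_i(1-p_i)} .
\]
We have $\E Y\le Cnb^4$ and $|Y|\le Cnb^2$. Hoeffding's lemma gives $\E e^Y\le\exp(Cn^2b^4)$. Over all batches, $1+\chi^2\le\exp(Cmn^2b^4)$.

Take $b^2=c\min\{m^{-2},\,1/(n\sqrt m)\}$ with $c$ small. Then $b\le\alpha/2$ and $\mathrm{TV}\le1/4$. By Lemma~\ref{lem:lecam} and~\eqref{eq:sep}, the risk is at least a constant times
\[
mb^2=c\min\{1/m,\ \sqrt m/n\}.
\]
The larger of the bounds from Steps 2 and 3 is at least a constant times $\epsilon_{n,m}$.
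\end{proof}

\end{document}
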